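# The Trade-Off Between Guaranteed Sensitivity and Specificity for Sequential Covering Classifiers on Separable Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classifiers in the family of the Guaranteed Error Machine (GEM) label the feature space one region at a time, and certify their sensitivity and specificity by counting the "support" points of each class. We determine, up to constant factors, how small the two counts can be made together in the worst case, when regions of any shape are allowed, the classes are separable, and the two sample sizes are polynomially related. For N training points consistent with a class of VC dimension d, and any ratio 2 ≤ ρ ≤ N/d, we construct a randomized machine that uses only its support points and has on average O(d ln(N/d)/ln ρ) positive and O(ρd ln(N/d)/ln ρ) negative ones. Conversely, for linear classifiers in dimension d ≥ 100, with n ≥ 100d points in the smaller class and 2 ≤ ρ ≤ n/d, no sequential covering machine can keep the positive count plus 1/ρ times the negative count below order d ln(n/d)/ln ρ. This is so even if the machine uses every point it has covered, and a corresponding bound holds for the true error probabilities.**

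***Index Terms*—Pattern recognition and classification; Statistical learning; Sample compression**

## I. Introduction

A classifier that supports a medical decision is judged by two numbers: its *sensitivity*, the probability of recognizing a positive case (label 1), and its *specificity*, the probability of recognizing a negative one (label 0). Data are often scarce, so one would like to certify both from the training set.

Carè, Ramponi and Campi, [5], achieved this by building on the Guaranteed Error Machine of [3]. Their Algorithm A covers the space with balls. A ball with label $y$ grows until it has met $c_{1-y}$ training points of the opposite class, called *support points*. If $k_y$ of the $N_y$ points of class $y$ become support points, the error on that class is certified at a level slightly above $k_y/N_y$. Raising $c_0/c_1$ normally lowers $k_1$ at the expense of $k_0$. The authors point out that their scheme extends to many algorithms, and leave design choices such as the shape of the regions for later study.

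The main question that this raises is which pairs of guarantees the family can deliver at all. We answer it for separable classes. Let $d$ be the VC dimension of a class containing the true classifier, and let $N=N_0+N_1$. Under the conditions of Corollary 2.4, and when $N_0/d$ and $N_1/d$ are polynomially related, the best worst-case expected counts satisfy

$$k_1\,\ln(k_0/k_1)\;\asymp\; d\,\ln(N/d).$$

One construction attains this for every VC class. For linear classifiers, no choice of shapes, order or initialization improves on it.

The theory of stable compression, [2], [4], [12], converts a number of support points into a risk bound. Our subject is how small the two numbers can be. Boosting by resampling yields randomized stable compression with one logarithmic factor, [7], but treats the classes alike.

In online learning with a finite class, the two kinds of mistakes can be traded by a biased halving rule, see [16]. Combined with the recent sequential covers of Wu and Szpankowski, [20], which sharpen [19], that rule gives upper bounds like ours for a learner that stores all the points it sees. A GEM-type machine must instead ignore the points it labels correctly, and this is the main difficulty in our upper bound.

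For the lower bound, the difficulty is that the machine chooses where to look next, as in self-directed learning, [13], [1], [8]. This freedom matters: for halfspaces and $n$ random points on a sphere, it reduces the number of mistakes from order $d\ln n$ to $O(d\ln\ln n)$, [9]. We know of no earlier result that determines the trade-off between the two errors for machines having this freedom.

## II. The proposed classification algorithm and its optimality

### A. Covering machines

As in the proofs of [5], we condition on the class sizes. The training set consists of $N_0\ge1$ instances drawn from $\mathsf P_0$ and $N_1\ge1$ drawn from $\mathsf P_1$, all independent.

To allow for randomized classifiers, each instance $x$, old or new, receives an independent *tag* uniform on $[0,1]$. A *point* is a tagged instance, and $\mathsf P_y$ also denotes the law of a point of class $y$. For a classifier $\hat y$, let $R_y=\mathsf P_y[\hat y\ne y]$. The sensitivity is $1-R_1$ and the specificity is $1-R_0$. All sets and functions that occur are assumed measurable.

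A *covering machine* keeps an uncovered set $U$, initially the whole space of points, and repeats the following step.

1. Using $N_0,N_1$, a random seed and the outcomes of earlier steps, it chooses a set $A\subseteq U$, an ordering $\varphi:A\to\mathbb R$, and labels $\ell:A\to\{0,1\}$.
2. If $A$ contains no training point, all of $A$ is covered. Otherwise the training point of $A$ with the smallest value $s$ of $\varphi$ is revealed, with its class, and $A\cap\{\varphi\le s\}$ is covered.
3. The covered set is removed from $U$, and $\hat y=\ell$ on it.

A revealed point whose class differs from its value of $\ell$ is a *support point*, and $k_y$ counts those of class $y$. We require that, almost surely, $U$ is empty after a bounded number of steps, and that the level sets of each $\varphi$ are null for $\mathsf P_0$ and $\mathsf P_1$.

A *sweep* repeats the step with the same $\varphi$ and $\ell$ on what remains of $A$, until a support point is found or $A$ is exhausted. A machine is *conservative* if it consists of sweeps, each chosen using only fixed parameters, the seed, and the outcomes of earlier sweeps (the support point found, or none). Deleting non-support points then changes neither the classifier nor the support points, so the machine is a stable compression scheme.

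For distributions with densities, Algorithm A of [5] is a conservative covering machine, up to the labels on finitely many spheres. A ball with label $y$ consists of at most $c_{1-y}$ sweeps, with $\ell\equiv y$ and $\varphi$ the distance from the center.

Every covering machine has certificates like those of [5]. The next statement is a version of the classical theory of sequentially determined blocks and predictable sampling, [10], [17].

*Proposition 2.1:* For every covering machine, class $y$, integer $k$ and $\varepsilon\in(0,1)$,

$$\mathsf P[R_y>\varepsilon,\ k_y\le k]\le \mathsf P[\mathrm{Bin}(N_y,\varepsilon)\le k],\tag{1}$$

$$\mathsf P[R_y<\varepsilon,\ k_y\ge k]\le \mathsf P[\mathrm{Bin}(N_y,\varepsilon)\ge k].\tag{2}$$

No separability is needed. □

Fix $\beta_y\in(0,1)$. For $k<N_y$, let $\varepsilon_y(k)$ make the right side of (1) equal to $\beta_y/((k+1)(k+2))$, and let $\varepsilon_y(N_y)=1$. By a union bound, $R_y\le\varepsilon_y(k_y)$ holds with confidence $1-\beta_y$. The right side of (1) is at most $\exp(k-(1-1/e)N_y\varepsilon)$, so

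$$N_y\varepsilon_y(k)\le5\big(k+1+\ln(1/\beta_y)\big),\qquad N_y\mathsf E[R_y]\le5(\mathsf E[k_y]+2),\tag{3}$$

where the second bound follows by integrating the tail.

### B. The algorithm

Let $\mathcal H$ be a class of classifiers with VC dimension at most $d$, where $d\ge1$. For $\rho\ge\rho_0:=2^{52}$ put

$$m=\lceil\rho d\rceil,\quad \theta=\rho^{-1/2},\quad \lambda=\rho^{1/8},\quad J=\lceil16\ln(N/d)/\ln\rho\rceil .$$

A smaller $\rho$ is replaced by $\rho_0$ in these definitions. We have not optimized any constant.

Given a finite set $S$ of instances and a list $T=(t_1,\dots,t_m)$, define

$$V_j(S)=\{(h(t_1),\dots,h(t_j)):\ h\in\mathcal H,\ h=1\text{ on }S\},$$

$$Z_j(S)=\sum_{v\in V_j(S)}2^{-(v_1+\dots+v_j)},\qquad G(S)=\Big(\prod_{j=0}^{m-1}Z_j(S)\Big)^{1/m}.$$

Let $g_{S,T}(x)=1$ if $G(S\cup\{x\})\ge\theta G(S)$, and $g_{S,T}(x)=0$ otherwise. Thus $x$ is called negative only when its being positive would be very informative.

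A tag encodes countably many independent Poisson processes, which we call *clocks*. Each phase below uses fresh ones.

**Algorithm C**

1. Set $F(x)=0$ for all $x$.
2. Repeat the following round $J$ times, with weights $w_0=\lambda^{F}$ and $w_1=\lambda^{-F}$.
   - (a) Give every uncovered point a clock of rate $w_0(x)$, and cover it with label 1 when its clock first rings. At every ring, first or repeated, of one of these clocks that belongs to a negative training point, append that instance to a new list $T$. Stop at the time $\tau$ at which $T$ has $m$ entries. If no negative training point was uncovered, this phase covers everything and the algorithm ends.
   - (b) Draw $\sigma$ uniformly from $[0,\tau]$ and set $S=\varnothing$. Run clocks of rate $w_1(x)$ for a time $\sigma$. An uncovered point whose clock rings while $g_{S,T}(x)=0$ is covered with label 0. Whenever this happens to a positive training point, add it to $S$.
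   - (c) With $g=g_{S,T}$, replace $F$ by $F+2g-1$.
3. Cover what remains in the order of the tags, with label 1 where $F>0$ and label 0 elsewhere.

This is a conservative covering machine. Between two support points, a phase is a sweep in which $\varphi$ is the time of the next ring and $A$ consists of the eligible points that ring before the deadline. In (a), the deadline is the time at which the support points already found would complete $T$. All members of $T$ and $S$ are support points.

The reweighting is that of boosting, [11], and of Clarkson's algorithm, [6]. The clocks let the machine sample from the reweighted data without looking at the uncovered points.

### C. Main results

Below, $C$ and $c$ are universal positive constants and $n=\min\{N_0,N_1\}$.

*Theorem 2.2:* Let $2\le\rho\le N/d$. For every training set consistent with some member of $\mathcal H$, Algorithm C satisfies

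$$\mathsf E[k_1]\le C\,\frac{d\ln(N/d)}{\ln\rho},\qquad \mathsf E[k_0]\le C\rho\,\frac{d\ln(N/d)}{\ln\rho},$$

where expectations are over the tags and the seed. □

*Theorem 2.3:* Let $d\ge100$, $n\ge100d$ and $2\le\rho\le n/d$. Consider any covering machine, conservative or not, defined for all distributions with densities on $\mathbb R^d$. There are such distributions $\mathsf P_0,\mathsf P_1$, separated by a hyperplane, for which with probability at least $2/3$

$$\min\Big\{k_1+\frac{k_0}{\rho},\ \ N_1R_1+\frac{N_0R_0}{\rho}\Big\}\ \ge\ c\,\frac{d\ln(n/d)}{\ln\rho}.\qquad\square$$

Call $(\kappa_0,\kappa_1)$ *attainable* if some covering machine has $\mathsf E[k_y]\le\kappa_y$, $y=0,1$, for all linearly separable densities on $\mathbb R^d$. Halfspaces have VC dimension $d+1$, and $n/d\le N/(d+1)$. Taking $\rho=\kappa_0/\kappa_1$ in the two theorems therefore gives the following.

*Corollary 2.4:* Let $d\ge100$, $n\ge100d$ and $2\le\kappa_0/\kappa_1\le n/d$.

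- If $\kappa_1\ln(\kappa_0/\kappa_1)\ge2C\,d\ln(N/d)$, the pair is attainable by a conservative machine.
- If $\kappa_1\ln(\kappa_0/\kappa_1)<(c/3)\,d\ln(n/d)$, the pair is not attainable. □

The thresholds differ by a factor $O(a)$ whenever $N/d\le(n/d)^a$. The two classes can of course be interchanged.

## III. Proofs of the main theorems

### A. Proof of Proposition 2.1

Condition on the seed and on the points of class $1-y$. At any stage, let $N'$ be the number of uncovered training points of class $y$, and let $u=\mathsf P_y(U)$. Given the history, these points are independent with law $\mathsf P_y(\cdot\mid U)$.

Let $\delta$ be $\varepsilon$ minus the $\mathsf P_y$-mass labelled $1-y$ so far. Let $j$ be $k$ minus the number of support points of class $y$ so far. With $0/0=0$, set

$$Q=\mathbf 1\{\delta<u\}\ \mathsf P[\mathrm{Bin}(N',\max\{\delta,0\}/u)\le j].$$

Initially $Q$ is the right side of (1). At the end it is the indicator of the event on the left. It suffices to show that $Q$ is a supermartingale.

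Neither $u-\delta$ nor $j$ can increase, which settles the cases $\delta\ge u$ and $\delta\le0$. Suppose that $0<\delta<u$. Extend the ordering of the next step to $U$ by putting $U\setminus A$ last, ordered by tags and labelled arbitrarily. Follow this ordering, ignoring the data, to the first level at which either

- (I) the mass labelled $1-y$ reaches $\delta$, or
- (II) the mass labelled $y$ reaches $u-\delta$.

Let $D$ be the set labelled $1-y$ up to this level, together, in case (II), with everything beyond it. Level sets are null, so $\mathsf P_y(D)=\delta$. Hence $Q$ is the conditional probability of the event $E$ that $D$ contains at most $j$ training points of class $y$.

If the actual step stops before this level, the new $Q$ equals the new conditional probability of $E$. Otherwise, in case (II), the new $Q$ is 0. In case (I), $D$ almost surely contains no training point of class $y$, so $E$ has conditional probability $\mathbf 1\{j\ge0\}$, which is at least the new $Q$. This proves (1).

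For (2), apply (1) with $1-\varepsilon$ and $N_y-k$ to the machine that takes the same steps and outputs the opposite labels. □

### B. Proof of Theorem 2.2

We use two standard facts about a set $V\subseteq\{0,1\}^j$ of VC dimension at most $d$.

- If $m\ge\max\{j,d\}$, then $|V|\le(em/d)^d$, [18].
- At most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate, [15].

Put $\Gamma=d\ln(em/d)$. The first lemma bounds the false positives of $g_{S,T}$ for a fixed $S$. It is a one-sided relative of the covering bounds of [20]. The weighted edge count in its proof follows [14], and the backward conditioning follows [19].

*Lemma 3.1:* Let $t_1,\dots,t_m$ be independent with a finitely supported law $\mu$. Fix a finite $S$ such that some $h\in\mathcal H$ equals 1 on $S$ and 0 on the support of $\mu$. Then

$$\mathsf E\exp\Big(\frac{m\theta}{14}\,\mu[g_{S,T}=1]\Big)\le e^{\Gamma}.$$

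*Proof:* Write $V_j,Z_j$ for $V_j(S),Z_j(S)$, and call $2^{-(v_1+\dots+v_j)}$ the weight of $v$. We have $Z_0=1$, and $Z_j\ge1$ because $V_j$ contains the zero vector.

Let $\pi_j(x)=Z_{j-1}(S\cup\{x\})/Z_{j-1}$. Then $p_j=\pi_j(t_j)$ is the fraction, by weight, of the vectors in $V_{j-1}$ that extend by a 1 to a vector in $V_j$. Let $s_j\le p_j$ be the fraction that extend in both ways. Then

$$\frac{Z_j}{Z_{j-1}}=(1-p_j)+\frac{p_j-s_j}{2}+\frac{3s_j}{2}=1-\frac{p_j}{2}+s_j\le\frac32 .$$

Taking logarithms, summing and using $Z_m\ge1$ gives $\sum_jp_j\le2\sum_js_j$.

For $i\le j$, consider the pairs in $V_j$ that differ only in coordinate $i$. Let $D_{j,i}\in[0,1]$ be the sum of their smaller weights, divided by $Z_j$. Apply the second standard fact to the vectors of weight greater than $a$, and integrate over $a>0$. This gives $\sum_iD_{j,i}\le d$. Also, $D_{j,j}=s_jZ_{j-1}/(2Z_j)\ge s_j/3$, so $\sum_jp_j\le6\sum_jD_{j,j}$.

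Condition on the multiset $\{t_1,\dots,t_j\}$ and on $t_{j+1},\dots,t_m$. This fixes $D_{i,i}$ for $i>j$. By exchangeability, $D_{j,j}$ has conditional mean at most $\min\{1,d/j\}$. Using $e^a\le1+2a$ on $[0,1]$, successively for $j=1,\dots,m$, we get

$$\mathsf E\exp\Big(\sum_j\frac{p_j}6\Big)\le\exp\Big(2\sum_j\min\{1,d/j\}\Big)\le e^{2\Gamma}.$$

Next let $\bar p_j=\int\pi_j\,d\mu=\mathsf E[p_j\mid t_1,\dots,t_{j-1}]$. Since $e^{-p/6}\le1-p/7$ on $[0,1]$, forward conditioning gives $\mathsf E\exp\sum_j(\bar p_j/7-p_j/6)\le1$. By the Cauchy–Schwarz inequality, $\mathsf E\exp(\sum_j\bar p_j/14)\le e^\Gamma$.

Finally, $g_{S,T}(x)=1$ means that the geometric mean of the $\pi_j(x)$ is at least $\theta$. Their arithmetic mean is then at least $\theta$ too, so $m\theta\,\mu[g_{S,T}=1]\le\sum_j\bar p_j$. □

Now fix a training set consistent with $\mathcal H$, and assume $\rho\ge\rho_0$. Then $\Gamma\le2d\ln\rho$. At the start of a round, let $\Phi_y$ be the sum of $w_y$ over the uncovered training points of class $y$. Let $\Phi=\Phi_0+\Phi_1$, and let $\Phi'$ be its value after the round.

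*Lemma 3.2:* A round creates at most $m$ negative and $K:=4d$ positive support points. Given the earlier rounds, $\mathsf E[\Phi']\le\rho^{-1/16}\Phi$.

*Proof:* Negative support points arise only in phase (a), and they belong to $T$. Positive ones arise only in phase (b), and each multiplies $G(S)$ by less than $\theta$. As $1\le G(S)\le e^\Gamma$, there are at most $\Gamma/\ln(1/\theta)\le K$ of them.

If $\Phi_0=0$, then $\Phi'=0$. Otherwise, let $\mu$ be the law proportional to $w_0$ on the uncovered negatives. By superposition of Poisson processes, $T$ is an independent sample from $\mu$. It is independent of $\tau$, which is Gamma distributed with

$$\mathsf E[\tau]=m/\Phi_0,\qquad \mathsf E[1/\tau]=\Phi_0/(m-1).$$

We bound the weight that $g$ misclassifies in each class.

*Positives.* Condition on phase (a), and imagine phase (b) continued to time $\tau$. At time $s$, let $W(s)$ be the total weight of the uncovered positives at which the current $g_{S,T}$ is 0. The counting process $|S|$ has intensity $W(s)$, so $\mathsf E\int_0^\tau W(s)\,ds\le K$. Since $\sigma$ is uniform, the conditional mean of $W(\sigma)$ is at most $K/\tau$. Removing the conditioning,

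$$\mathsf E[W(\sigma)]\le K\Phi_0/(m-1)\le8\Phi/\rho.\tag{4}$$

*Negatives.* Lemma 3.1 does not apply directly, because $S$ depends on $T$. A plain union bound over $S$ would lose a factor $\ln N$. The deadline in phase (b) avoids this loss.

Let $S'$ be any set of at most $K$ positives that were uncovered at the start of the round. The event $S=S'$ requires all their clocks in phase (b) to ring by time $\tau$. Hence

$$\mathsf P[S=S'\mid T,\tau]\le\nu_\tau(S'):=\prod_{x\in S'}\tau w_1(x).$$

With $b=1+\tau\Phi_1/K$,

$$\sum_{S'}\nu_\tau(S')\le\sum_{i=0}^K\frac{(\tau\Phi_1)^i}{i!}\le b^Ke^{\tau\Phi_1/b}\le(eb)^K .$$

The bound $\nu_\tau$ does not involve $T$, and $T$ is independent of $\tau$. Applying Lemma 3.1 to each $S'$ yields

$$\mathsf E\Big[\exp\Big(\frac{m\theta}{14}\mu[g=1]\Big)\,\Big|\,\tau\Big]\le e^\Gamma(eb)^K .$$

Use Jensen's inequality, first conditionally and then over $\tau$:

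$$\mathsf E\,\mu[g=1]\le\frac{14}{m\theta}\Big(\Gamma+K+K\ln\Big(1+\frac{m\Phi_1}{K\Phi_0}\Big)\Big).$$

The logarithm is at most $\ln(1+m/K)+\Phi_1/\Phi_0\le\ln\rho+\Phi_1/\Phi_0$. Also, $m\theta\ge d\sqrt\rho$. Therefore

$$\mathsf E\big[\Phi_0\,\mu[g=1]\big]\le140\,\Phi\,\frac{\ln\rho}{\sqrt\rho}.\tag{5}$$

By (4) and (5), the expected weight of the uncovered points misclassified by $g$ is at most $150\Phi\ln\rho/\sqrt\rho\le\rho^{-1/4}\Phi$. Phase (c) multiplies their weights by $\lambda$ and divides the other weights by $\lambda$. Thus $\mathsf E[\Phi']\le2\rho^{-1/8}\Phi\le\rho^{-1/16}\Phi$. □

Initially $\Phi=N$, so after $J$ rounds $\mathsf E[\Phi]\le d$. Every training point mislabelled in step 3 has weight at least 1. Hence

$$\mathsf E[k_1]\le4dJ+d,\qquad \mathsf E[k_0]\le mJ+d .$$

For every $2\le\rho\le N/d$, including the values replaced by $\rho_0$, we have $1\le J\le17\ln(N/d)/\ln\rho$ and $m\le\rho_0\rho d$. The theorem follows. □

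### C. Proof of Theorem 2.3

Let $B=\lfloor(d-1)/4\rfloor$, so that $B\ge\max\{24,d/5\}$. Put $X=n/(10B)$, so that $X\ge0.4\,n/d\ge40$. We work with positive integers $q,L,r$, chosen at the end, such that

$$r+1\le q,\qquad q^{2L-1}\le X .$$

*1) A family of separable problems.* A *word* is an element of $\{0,\dots,q-1\}^{2L-1}$. A *site* is a pair $(b,v)$ consisting of a block $b\in\{1,\dots,B\}$ and a word $v$. A *target* is a list of words $z=(z^1,\dots,z^B)$. It assigns class 1 to $(b,v)$ if the longest common prefix of $v$ and $z^b$ has odd length, and class 0 otherwise.

These classes can be realized by hyperplanes. Put

$$\psi_0(v)=\sum_{i\text{ even}}(2q)^{-i}v_i,\qquad \psi_1(v)=\sum_{i\text{ odd}}(2q)^{-i}v_i .$$

A difference in one digit outweighs all later differences together. Therefore

$$\big(\psi_0(v)-\psi_0(z^b)\big)^2-\big(\psi_1(v)-\psi_1(z^b)\big)^2$$

is positive if the words first differ at an even position, negative if they first differ at an odd position, and zero if they coincide. After a small positive constant is added, it is positive on class 1 and negative on class 0. It is a linear function of the vector $(\psi_0(v)^2-\psi_1(v)^2,\psi_0(v),\psi_1(v),1)$.

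Represent $(b,v)$ by this vector in coordinates $4b-3,\dots,4b$ of $\mathbb R^d$, with zeros elsewhere. Add a *spare* location for each class, at plus and minus the unit vector of coordinate $4B+1$. Surround all locations by disjoint balls, so small that for every target the balls of the two classes remain separated by a hyperplane.

Given $z$, let $\mathsf P_y$ put mass $5/N_y$ on the ball of each site of class $y$, and the remaining mass on its spare ball, uniformly within each ball. If $M_y$ sites have class $y$, then $5M_y\le5Bq^{2L-1}\le N_y/2$. Positive sites share their first digit with the target, so $M_1\le M:=Bq^{2L-2}$. We draw $z$ uniformly at random.

*2) Comparison with a target-free law.* The *pool* is the set of training points outside the spare balls, with their classes hidden. Let $n_y$ be the number of its points of class $y$. Generate the other training points as the first $N_y-n_y$ terms of an independent infinite sample from the spare ball of class $y$.

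Compare the pool with a Poisson process having mean 5 on the ball of each site, with uniform positions and tags. The law of this process does not depend on $z$. Write $\mathrm{Po}_a$ for the Poisson probability function with mean $a$. Given $z$, the density of the pool with respect to this law is

$$\prod_{y=0,1}\frac{\mathsf P[\mathrm{Bin}(N_y,5M_y/N_y)=n_y]}{\mathrm{Po}_{5M_y}(n_y)}=\prod_{y=0,1}\frac{\mathrm{Po}_{N_y-5M_y}(N_y-n_y)}{\mathrm{Po}_{N_y}(N_y)}\le\frac{e^2}{\pi}<3.\tag{6}$$

Here we used Stirling's bounds: for an integer $a\ge1$, the maximum of $\mathrm{Po}_a$ is $\mathrm{Po}_a(a)$, which lies between $1/(e\sqrt a)$ and $1/\sqrt{2\pi a}$.

*3) Cheap and costly slots.* There are $BL$ *slots* $(b,l)$, with $1\le l\le L$. The first digit of slot $(b,l)$ is $z^b_{2l-1}$. If $l<L$, it also has a second digit, $z^b_{2l}$.

The *node* of the slot consists of the pool points in block $b$ whose words agree with $z^b$ in the first $2l-2$ digits. Digit $2l-1$ splits the node into $q$ *groups*. The *true group* is the one that agrees with $z^b$ in this digit. All points of the other groups have class 0. The first point of a group to be revealed is its *leader*.

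A slot is *empty* if its true group is empty. A nonempty slot is *cheap* in either of two cases:

- (i) $l<L$, and digit $2l$ of the true group's leader equals $z^b_{2l}$;
- (ii) case (i) fails, the machine labels this leader 1, and it has previously given label 1 to fewer than $r$ leaders of the node's groups.

All other nonempty slots are *costly*.

In a costly slot, the true group's leader has common prefix of length exactly $2l-1$ with $z^b$, so it has class 1. Either it is a support point, or at least $r$ leaders with common prefix of length $2l-2$ are support points. The block and the prefix length identify the slot, so no point is counted twice:

$$k_1+k_0/r\ \ge\ \text{number of costly slots}.\tag{7}$$

*4) Few targets make many slots cheap.* Fix the seed, the pool, the two spare samples, a value of $n_1$, and a set $I$ of slots. We claim that the targets that give this value of $n_1$ and make all slots of $I$ cheap form a fraction at most $((r+1)/q)^{|I|}$ of all targets.

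Encode such a target slot by slot.

- Outside $I$, record the digits.
- In case (i), record the case and the first digit.
- In case (ii), record the case, the second digit if there is one, and the rank of the true group's leader among the node's leaders labelled 1, in order of appearance.

A slot of $I$ has at most $(r+1)q$ records instead of $q^2$ if $l<L$, and at most $r$ instead of $q$ if $l=L$. It remains to show that the code determines the target.

The fixed data determine all the training points, and the classes of those in the spare balls. We can therefore simulate the machine, provided that we can supply the class of each pool point when it is revealed. To do so, descend through the slots of its block for as long as the point lies in their nodes.

At a slot whose digits are known, compare them with the point's word. This either gives the class or leads to the next slot.

At a slot whose digits are still unknown, no point of the true group has appeared before. The record and the simulated history tell whether the current point is the true group's leader. If it is not, its class is 0. If it is, the point and the record together give the digits of the slot, and we continue as in the previous case.

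Slots in $I$ are nonempty, so all digits are eventually recovered. This proves the claim.

Now sum over the values $0\le n_1\le100M$ and over the at most $2^{BL}$ sets $I$ with $|I|\ge BL/2$, and use (6):

$$\mathsf P\big[n_1\le100M\text{ and at least }BL/2\text{ slots are cheap}\big]\le303\,Bq^{2L-2}\Big(\frac{4(r+1)}q\Big)^{BL/2}=:\eta .$$

By Markov's inequality, $\mathsf P[n_1>100M]\le0.05$. Every true group of block $b$ contains the points at site $(b,z^b)$, so each slot is empty with probability at most $e^{-5}$. More than $BL/4$ slots are thus empty with probability at most $4e^{-5}<0.03$. By (7),

$$\mathsf P[k_1+k_0/r\ge BL/4]\ge0.92-\eta.\tag{8}$$

*5) Choice of parameters.* Let $q_*=16(\lceil\rho\rceil+1)^2$. Then $144\le q_*\le\rho^8$. Note also that $\ln(n/d)\le2\ln X$.

Suppose that $q_*\le X$. Take $r=\lceil\rho\rceil$, $q=q_*$, and the largest $L$ with $q^{2L-1}\le X$. Then

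$$\eta=303\,Bq^{2L-2-BL/4}\le303\,B\,144^{-B/4}<0.01.$$

Since $X<q^{3L}$, we have $L\ge\ln(n/d)/(48\ln\rho)$. Moreover $r\ge\rho$.

Suppose instead that $q_*>X$, so that $\ln(n/d)/\ln\rho\le16$. Take $L=1$, $q=\lfloor X\rfloor$ and $r=\lfloor X/16\rfloor-1$. Then $\eta\le303\,B\,2^{-B}<0.01$, and $r\ge X/48\ge\rho/120$.

In both cases, (8) gives a universal $c'>0$ such that, with probability at least $0.9$,

$$k_1+k_0/\rho\ge\kappa:=c'\,d\ln(n/d)/\ln\rho .$$

On this event, $k_1\ge\kappa/2$ or $k_0\ge\rho\kappa/2$. By (2) and Markov's inequality, for every $a>0$,

$$\mathsf P[k_y\ge a,\ N_yR_y<a/10]\le0.1 .$$

So with probability at least $0.7$ we have both $k_1+k_0/\rho\ge\kappa$ and $N_1R_1+N_0R_0/\rho\ge\kappa/20$. This probability is an average over targets, so the same bound holds for some fixed target. Take $c=c'/20$. □

## IV. Consequences for the tuning of sensitivity and specificity

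The ratio $\rho$ plays the role that $c_0/c_1$ has in [5]. We describe three regimes for linearly separable classes with densities, with $d\ge100$ and $n\ge100d$. Bounds on support points carry over to certificates and true errors by (3).

### A. Equal priorities

Let $N_0=N_1=n$ and $\rho=2$. The best worst-case value of $\mathsf E[R_0+R_1]$ over all covering machines is of order $d\ln(n/d)/n$.

The hard-margin support vector machine is a stable compression scheme of size $d+1$, [2]. A leave-one-out argument within each class then gives $\mathsf E[R_y]\le(d+1)/(n+1)$. The logarithm is therefore the price of committing to labels region by region, and no choice of shapes removes it.

### B. Sensitivity first

Again let $N_0=N_1=n$, and take $\rho=(n/d)^{1/t}$ with $1\le t\le\log_2(n/d)$. Algorithm C gives

$$\mathsf E[R_1]=O(td/n),\qquad \mathsf E[R_0]=O\big(t\,(d/n)^{1-1/t}\big).$$

For fixed $t>1$, the logarithm disappears from the critical error, while the other error still vanishes polynomially. A polynomial price is unavoidable: in the range of Corollary 2.4, the budget $\kappa_1=td$ requires $\kappa_0\ge td\,(n/d)^{c/(3t)}$.

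### C. Unbalanced training sets

Suppose that $N_0/N_1=(N_1/d)^\gamma\ge2$ with $0<\gamma\le1$, and take $\rho=N_0/N_1$. Both expected errors are then $O(d/(\gamma N_1))$. A polynomial surplus of negative cases thus pays for removing the logarithm from the sensitivity guarantee.

## V. Conclusions

We have determined, up to constant factors, the worst-case trade-off between the two certificates of sequential covering classifiers, for linearly separable classes with polynomially related sample sizes and in the range of Corollary 2.4. The upper bound holds for every VC class and is attained by a machine that, like Algorithm A of [5], depends only on its support points. The lower bound allows arbitrary regions and the use of all covered data.

Algorithm C is a theoretical construction. It is randomized, its constants are far too large for clinical datasets, and we make no claim of computational efficiency. The certificates of Proposition 2.1 remain valid for overlapping classes and for any imbalance. The optimal trade-off for overlapping classes, for super-polynomial imbalance and in low dimension is not determined here.
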